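# A Short Proof of the Complexity Bounds for Entailment in Cumulative Propositional Dependence Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sauerwald, Kontinen and Meier gave upper and lower bounds for entailment from a given cumulative model, both for propositional dependence logic and for propositional logic with team semantics. We derive all of these bounds from one set inclusion and three short reductions, and we close the gaps between them. For explicitly listed models, entailment is $\Theta_2^p$-complete with dependence atoms and $\mathsf{NC}^1$-complete without them. For models given by circuits that output the labels and decide the order, it is $\Pi_2^p$-complete in both cases.

## 1 Introduction

Non-monotonic reasoning draws conclusions from the most plausible situations in which a premise holds. Team semantics evaluates formulas on sets of valuations, and so can express that some variables determine another. Combining the two gives a way to reason by default about dependencies. This paper concerns the cost of such reasoning when the plausibility relation is part of the input.

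The framework is that of the cumulative and preferential models of Kraus, Lehmann and Magidor (1990) (KLM). Sauerwald, Meier and Kontinen (2025) (SMK25) studied preferential models over teams. Kontinen, Meier and Sauerwald (2026) showed that cumulative models over teams capture *System C*. Sauerwald, Kontinen and Meier (2026) (SKM26) then gave the complexity bounds listed in Table 1.

Those bounds rest on several separate arguments. For the $\Theta_2^p$ bound, SKM26 find the states satisfying the premise with an oracle, compute the minimal ones, and return to the oracle for the conclusion. Both this algorithm and the $\mathsf{NP}$ lower bound invoke the model checking theorem of Ebbing and Lohmann (2012). The succinct bounds for dependence logic are stated without proof. Their preferential counterparts are in SMK25, where $\Delta_2^p$-hardness comes from Krentel's (1988) theorem on lexicographically largest satisfying assignments and a circuit for the lexicographic order.

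**Contributions.** We give a self-contained proof of all the bounds, for propositional dependence logic ($\mathsf{PDL}$) and for propositional logic with team semantics ($\mathsf{TPL}$).

1. All upper bounds follow from writing entailment as an inclusion between two sets of states (Lemma 4). Minimal states are never computed, and one round of oracle queries suffices.
2. Both succinct lower bounds follow from one order with two levels and the fixed query $\top\mathrel{|\!\sim}p$. This removes Krentel's theorem and the lexicographic order, and it gives $\Pi_2^p$-hardness.
3. The $\mathsf{NP}$ lower bound follows from a colouring formula whose teams are just sets of vertices (Lemma 5). A standard counting argument then gives $\Theta_2^p$-hardness.

No result about team logics is assumed. The resulting completeness theorems supply the matching bounds that SKM26 left for future work.

Three ideas are borrowed. Mahmood and Meier (2019, Thm. 17) expressed 3-colourability by three copies of a conjunction of dependence atoms. We remove their edge variables and make the team independent of the edges, so that two graphs can share one team. The counting argument is the census technique of Hemachandra (1989) and Buss and Hay (1991). The use of minimality to simulate a second quantifier is familiar from Eiter and Gottlob's (1993) work on circumscription.

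## 2 Preliminaries

**Team Semantics.** Fix a finite non-empty set $N$ of variables. A *team* is a set of valuations $N\to\{0,1\}$. The language $\mathrm{PL}$ of $\mathsf{TPL}$ is built from literals, $\top$ and $\bot$ using $\wedge$ and $\vee$. The language $\mathrm{PL}(\mathsf{dep})$ of $\mathsf{PDL}$ also has atoms ${=}(\vec a,b)$, where $b$ is a variable and $\vec a$ is a possibly empty list of variables. Formulas are written as fully parenthesised strings.

**Definition 1.** A team $X$ satisfies

- a literal, $\top$ or $\bot$ if every $v\in X$ satisfies it classically;
- ${=}(\vec a,b)$ if any two members of $X$ that agree on $\vec a$ agree on $b$;
- $\varphi\wedge\psi$ if $X\models\varphi$ and $X\models\psi$;
- $\varphi\vee\psi$ if $X=Y\cup Z$ for some teams $Y\models\varphi$ and $Z\models\psi$.

The next proposition is well known. Its first item appears in Ebbing and Lohmann (2012), and its second is called *flatness*.

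**Proposition 2.**

1. *Given a team $X$ as a list and $\theta\in\mathrm{PL}(\mathsf{dep})$, deciding $X\models\theta$ is in $\mathsf{NP}$.*
2. *For $\theta\in\mathrm{PL}$, we have $X\models\theta$ if and only if every $v\in X$ satisfies $\theta$ classically.*

*Proof.* For the first item, follow Definition 1 down the syntax tree, guessing $Y$ and $Z$ at each disjunction. Each node is visited once, with a subteam of $X$, and takes polynomial time.

The second item follows by induction on $\theta$. If every $v\in X$ satisfies $\varphi\vee\psi$ classically, take for $Y$ and $Z$ the members satisfying $\varphi$ and $\psi$, respectively. All other steps are immediate. ∎

**Complexity.** The class $\Theta_2^p$ consists of the problems decidable in polynomial time with one round of parallel queries to an $\mathsf{NP}$ oracle. Recall that $\mathsf{NP}\subseteq\Theta_2^p\subseteq\Delta_2^p\subseteq\Pi_2^p$. Hardness refers to logspace many-one reductions, except for (uniform) $\mathsf{NC}^1$, where it refers to $\mathsf{AC}^0$ reductions. We use three standard complete problems.

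- Graph 3-colourability is $\mathsf{NP}$-complete (see Papadimitriou 1994).
- Deciding whether a Boolean circuit $F$ satisfies $\forall x\,\exists y\;F(x,y)=1$ is $\Pi_2^p$-complete (Stockmeyer 1976; Wrathall 1976).
- Evaluating a formula built from $\top,\bot,\wedge,\vee$ is $\mathsf{NC}^1$-complete (Buss 1987; Buss et al. 1992). Hardness needs no negation, since the computation tree of an alternating logarithmic-time machine is such a formula.

## 3 Cumulative Reasoning

**Relational Models.** We use the definitions of KLM in the form adopted by SKM26.

**Definition 3.** A *relational model* $\mathbb C=\langle\mathcal S,\ell,R\rangle$ has a set $\mathcal S$ of states, a labelling $\ell$ that assigns a set of teams to each state, and a binary relation $R$ on $\mathcal S$. Put
$$\mathcal S(\theta)=\{\,s\in\mathcal S\mid X\models\theta\text{ for all }X\in\ell(s)\,\}.$$
A state $s\in T\subseteq\mathcal S$ is *minimal in $T$* if no $t\in T$ has $t\mathrel Rs$. We write $\varphi\mathrel{|\!\sim}_{\mathbb C}\psi$ if every minimal state of $\mathcal S(\varphi)$ lies in $\mathcal S(\psi)$.

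A set $T$ is *smooth* if for each non-minimal $s\in T$ there is a minimal $t\in T$ with $t\mathrel Rs$. The model is *cumulative* if every $\mathcal S(\theta)$ is smooth. It is *preferential* if, in addition, $R$ is a strict partial order and every label consists of one team.

In all models that we construct, each label consists of one team, and no state has both a predecessor and a successor. Such a model is preferential, and hence cumulative. Indeed, $R$ is irreflexive and vacuously transitive, and a predecessor of any state is minimal in every set containing it.

**Entailment as an Inclusion.** For $T\subseteq\mathcal S$, write $R[T]=\{\,s\mid t\mathrel Rs\text{ for some }t\in T\,\}$.

**Lemma 4.** *In every relational model, $\varphi\mathrel{|\!\sim}_{\mathbb C}\psi$ holds if and only if*
$$\mathcal S(\varphi)\ \subseteq\ \mathcal S(\psi)\cup R[\mathcal S(\varphi)].\tag{$*$}$$
*Suppose that models are encoded so that states have polynomial length and that, in polynomial time, one can recognise states, list their labels and test $R$. Then membership in either side of $(*)$ is in $\mathsf{NP}$.*

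*Proof.* The minimal states of $\mathcal S(\varphi)$ form the set $\mathcal S(\varphi)\setminus R[\mathcal S(\varphi)]$, which gives $(*)$. To certify $s\in\mathcal S(\theta)$, apply Proposition 2 to each team in $\ell(s)$. To certify $s\in R[\mathcal S(\varphi)]$, guess a state $t$ with $t\mathrel Rs$ and certify $t\in\mathcal S(\varphi)$. ∎

## 4 Complexity of Cumulative Entailment

| Problem | SKM26 | This paper | Result |
|---|---|---|---|
| $\mathrm{Ent}(\mathsf{PDL}^{\mathsf{cuml}})$ | in $\Theta_2^p$, $\mathsf{NP}$-hard | $\Theta_2^p$-complete | Thms. 6, 7 |
| $\mathrm{SuccEnt}(\mathsf{PDL}^{\mathsf{cuml}})$ | in $\Pi_2^p$, $\Delta_2^p$-hard | $\Pi_2^p$-complete | Thm. 9 |
| $\mathrm{Ent}(\mathsf{TPL}^{\mathsf{cuml}})$ | in $\mathsf P$, $\mathsf{NC}^1$-hard | $\mathsf{NC}^1$-complete | Thm. 10 |
| $\mathrm{SuccEnt}(\mathsf{TPL}^{\mathsf{cuml}})$ | in $\Pi_2^p$, $\Delta_2^p$-hard | $\Pi_2^p$-complete | Thm. 10 |

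*Table 1: Bounds for listed models (Ent) and for the circuit representations of Definition 8 (SuccEnt). All lower bounds hold already for preferential models.*

We begin with models whose states, labels and relation are listed in full.

> **Problem:** $\mathrm{Ent}(\mathsf{PDL}^{\mathsf{cuml}})$
>
> **Input:** A finite cumulative model $\mathbb C$ and $\varphi,\psi\in\mathrm{PL}(\mathsf{dep})$.
>
> **Question:** Does $\varphi\mathrel{|\!\sim}_{\mathbb C}\psi$ hold?

The problem statement in SKM26 prints $\mathrm{PL}$ here, but their proof concerns formulas with dependence atoms. Restricting to $\mathrm{PL}$ gives the $\mathsf{TPL}$ problem treated below. Cumulativity is a promise on the input, and our algorithms do not use it.

For the lower bound, let $G$ be a simple graph with non-empty vertex set $V$. Use the vertices as variables, and identify a vertex $w$ with the valuation that makes only $w$ true. Every $U\subseteq V$ is then a team. Let $\vec a_u$ list the vertices other than $u$ that are not adjacent to $u$, and put
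$$\iota_G=\bigwedge_{u\in V}{=}(\vec a_u,u),\qquad\kappa_G=\iota_G\vee\iota_G\vee\iota_G.$$

**Lemma 5.** *A set $U\subseteq V$ satisfies $\kappa_G$ if and only if the induced subgraph $G[U]$ is 3-colourable.*

*Proof.* Two vertices differ on the variable $u$ exactly if one is $u$ and the other is some $w\ne u$. These two agree on $\vec a_u$ exactly if $w$ is missing from $\vec a_u$, that is, if $w$ is adjacent to $u$. So $\iota_G$ holds exactly in the independent sets, and $\kappa_G$ exactly in the unions of three independent sets. ∎

**Theorem 6** (SKM26)**.** *$\mathrm{Ent}(\mathsf{PDL}^{\mathsf{cuml}})$ belongs to $\Theta_2^p$ and is hard for $\mathsf{NP}$.*

*Proof.* For membership, ask in parallel, for each state and each side of $(*)$, whether the state belongs to that side. These are $2|\mathcal S|$ queries to $\mathsf{NP}$, and their answers decide $(*)$.

For hardness, map $G$ to the model with one state, labelled $\{V\}$, and with $R=\emptyset$. By Lemma 5, $\top\mathrel{|\!\sim}_{\mathbb C}\kappa_G$ holds if and only if $G$ is 3-colourable. ∎

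The argument works just as directly if $\Theta_2^p$ is defined by logarithmically many adaptive queries. An inclusion $A\subseteq B$ says that $|A\cap B|=|A|$. For the two sides of $(*)$, binary search finds both numbers with $O(\log|\mathcal S|)$ queries to $\mathsf{NP}$.

Using several states gives the matching lower bound. This step is not needed for the results of SKM26.

**Theorem 7.** *$\mathrm{Ent}(\mathsf{PDL}^{\mathsf{cuml}})$ is $\Theta_2^p$-hard, even for models with $R=\emptyset$.*

*Proof.* Let $L\in\Theta_2^p$ be decided by a machine $M$ that asks at most $q=q(|w|)$ parallel queries on input $w$, where $q$ is a polynomial. Call a query *positive* if its correct answer is yes, and let $c$ be the number of positive queries. Consider two properties of a pair $(w,k)$:

- $A(w,k)$: there are at least $k$ positive queries.
- $B(w,k)$: there are at least $k+1$ positive queries, or there is a set of $k$ positive queries such that $M$ accepts when exactly these are answered yes.

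Both are in $\mathsf{NP}$, since one can guess the queries together with their certificates. For $k>c$, $A(w,k)$ fails. For $k<c$, $B(w,k)$ holds. For $k=c$, $A(w,k)$ holds, and $B(w,k)$ holds exactly if $w\in L$. Hence
$$w\in L\iff A(w,k)\text{ implies }B(w,k)\text{ for all }k\in\{0,\dots,q\}.$$

Reduce $A(w,k)$ and $B(w,k)$ to the 3-colourability of graphs $G_k$ and $H_k$. After adding isolated vertices and renaming, $G_k$ and $H_k$ have the same non-empty vertex set $V_k$, and the sets $V_k$ are pairwise disjoint. Put $G=\bigcup_kG_k$ and $H=\bigcup_kH_k$.

Let $\mathbb C$ have states $0,\dots,q$, labels $\ell(k)=\{V_k\}$ and $R=\emptyset$. By Lemma 5,
$$\mathcal S(\kappa_G)=\{k\mid A(w,k)\},\qquad\mathcal S(\kappa_H)=\{k\mid B(w,k)\}.$$
By $(*)$, we have $\kappa_G\mathrel{|\!\sim}_{\mathbb C}\kappa_H$ if and only if $w\in L$. The construction uses two fixed logspace reductions and a constant number of counters, so it runs in logarithmic space. ∎

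**Succinct Models.** We next let circuits describe the model.

**Definition 8.** A *circuit representation* of a cumulative model over $n$ variables is a pair $(\mathcal L,\mathcal O)$ of Boolean circuits. On input $s\in\{0,1\}^m$, the circuit $\mathcal L$ outputs $\ell(s)$ or reports that it is undefined. The states are the strings with a defined label. The relation is a strict partial order $\prec$, and $\mathcal O(t,s)=1$ exactly if $t\prec s$.

The problem $\mathrm{SuccEnt}(\mathsf{PDL}^{\mathsf{cuml}})$ is the entailment problem with the model given in this way. State bits that neither circuit reads do not affect $(*)$ and can be dropped, so we may assume that $m$ is at most the input length.

SKM26 mention two bounds on circuit size. Their definition uses $n^{O(1)}$, which suits labels output as lists. The discussion preceding it uses $(2^{2^n})^{O(1)}$, which also allows labels output as characteristic vectors with one bit per team. Our results hold under either convention.

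**Theorem 9.** *$\mathrm{SuccEnt}(\mathsf{PDL}^{\mathsf{cuml}})$ is $\Pi_2^p$-complete, and in particular $\Delta_2^p$-hard. Hardness holds already for $\varphi=\top$ and $\psi=p$, where $p$ is a variable.*

*Proof.* By Lemma 4, entailment says that for every state and every certificate placing it in the left side of $(*)$, some certificate places it in the right side. This is a $\Pi_2^p$ condition.

For hardness, let $F(x,y)$ be a circuit. For $b\in\{0,1\}$, let $v_b$ be the valuation giving every variable, including $p$, the value $b$. Take all pairs $(x,y)$ as states, and put
$$\ell(x,y)=\{\{v_{F(x,y)}\}\},$$
$$(x',y')\prec(x,y)\iff x'=x,\quad F(x',y')=1,\quad F(x,y)=0.$$
No state has both a predecessor and a successor, so the model is preferential. By $(*)$, $\top\mathrel{|\!\sim}_{\mathbb C}p$ holds if and only if every $(x,y)$ with $F(x,y)=0$ has some $y'$ with $F(x,y')=1$. This is equivalent to $\forall x\,\exists y\;F(x,y)=1$.

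It remains to choose the number $n$ of variables. Let $f$ be the size of $F$, counting its inputs. The circuit $\mathcal O$ consists of two copies of $F$ and an equality test, so it has size $O(f)$. Each output bit of $\mathcal L$ is $F$, $\neg F$ or a constant.

- For lists, take $n=f$. Both circuits then have size $O(n)$.
- For characteristic vectors, take the least $n\ge1$ with $2^{2^n}\ge f$. Both circuits then have size $O(2^{2^n})$, and $2^{2^n}\le\max(4,f^2)$.

In either case the circuits can be written down in logarithmic space. ∎

**Entailment without Dependence Atoms.** Requiring $\varphi,\psi\in\mathrm{PL}$ in the two problems above gives $\mathrm{Ent}(\mathsf{TPL}^{\mathsf{cuml}})$ and $\mathrm{SuccEnt}(\mathsf{TPL}^{\mathsf{cuml}})$.

**Theorem 10.**

1. *$\mathrm{Ent}(\mathsf{TPL}^{\mathsf{cuml}})$ is $\mathsf{NC}^1$-complete, and in particular in $\mathsf P$.*
2. *$\mathrm{SuccEnt}(\mathsf{TPL}^{\mathsf{cuml}})$ is $\Pi_2^p$-complete, and in particular $\Delta_2^p$-hard.*

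*Proof.* By flatness, $s\in\mathcal S(\theta)$ holds exactly if every valuation listed in $\ell(s)$ satisfies $\theta$ classically. So evaluate $\varphi$ and $\psi$ on all listed valuations, and then check
$$\bigwedge_{s\in\mathcal S}\Big(s\notin\mathcal S(\varphi)\ \vee\ s\in\mathcal S(\psi)\ \vee\bigvee_{t\in\mathcal S}\big(t\mathrel Rs\ \wedge\ t\in\mathcal S(\varphi)\big)\Big),$$
which is $(*)$. This takes polynomial time. It is also an $\mathsf{NC}^1$ computation: the evaluations run in parallel by Buss's algorithm, and they are combined by a constant number of layers of conjunctions and disjunctions of polynomial fan-in.

For hardness, fix a model with $R=\emptyset$ and one state, labelled $\{\{v\}\}$ for some valuation $v$. By flatness, a formula $\theta$ built from $\top,\bot,\wedge,\vee$ is true if and only if $\top\mathrel{|\!\sim}_{\mathbb C}\theta$.

The second item follows from Theorem 9, whose hard instances contain no dependence atoms. ∎

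## 5 Conclusion

The inclusion $(*)$ accounts for all four upper bounds, and each of them is attained by preferential models. Thus cumulative and preferential models have the same worst-case complexity for these entailment problems. For listed models in $\mathsf{PDL}$, the formulas alone cause the hardness, since the relation can be empty. For succinct models the circuits alone cause it, since the formulas can be fixed.

The succinct upper bound uses the requirement, taken from SKM26, that the circuit computes the labelling. A circuit that only tests whether a team belongs to a label can describe exponentially larger labels. That is a different problem, which is not treated here.
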